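# Minimax exponents for the error variance in varying coefficient partially functional linear models with rough coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** We study estimation of the error variance in a partially functional linear model with $p$ varying coefficients, one of them an intercept. The coefficients are $s$-Hölder functions, $s\le1$, of a $d$-dimensional index. The scalar covariates have an unknown density, bounded above and below on a cube. We assume bounded fourth moments and a nondegeneracy condition on the functional covariate. The root-$n$ rate is attainable for $s\ge d/4$. For $s<d/4$ we prove that the minimax rate is $n^{-\gamma+o(1)}$, where
$$\gamma=\frac{2s}{d}+\max_{2\le k\le p+1}\frac{2(1-4s/d)}{(k-1)d/s+2(p+1)/k+2}.$$
The integer $k$ is the number of nearby observations that the estimator combines. Close pairs attain the exponent exactly when $p+1\le3d/s$. For larger $p$, the smoothing effect of the Radon transform gives a rate that no estimator can guarantee conditionally on the design. The lower bounds hold with Gaussian errors.

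**Keywords** Compound Poisson prior · Error variance · Functional linear model · Minimax rate · Radon transform · Varying coefficient model

## 1 Introduction

In functional data analysis (Ramsay and Silverman 2005), a curve is often recorded together with several scalar covariates. Zhang et al. (2007) and Shin (2009) let these covariates enter the regression linearly. Peng et al. (2016) let their coefficients depend on an index variable, as in Hastie and Tibshirani (1993), and obtained the varying coefficient partially functional linear model (VCPFLM). They fitted it by polynomial splines and proposed the mean squared residual as an estimator of the error variance $\sigma^2$, without studying its accuracy. This variance is the smallest possible mean squared prediction error, and it sets the scale for inference on the coefficients. We ask how accurately it can be estimated.

The question has a long history for a single regression function of smoothness $s$ in $d$ variables. For example, Rice (1984) and Gasser et al. (1986) used differences of neighbouring responses, and Müller et al. (2003) used covariate-matched pairs. Wang et al. (2008) and Cai et al. (2009) showed that on a regular grid the unknown mean limits the accuracy to $n^{-2s/d}$.

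Random designs contain unusually close pairs, which help when $s<d/4$. For $s\le1$, Robins et al. (2008) obtained the rate $n^{-4s/(4s+d)}$, and Shen et al. (2020) proved it optimal for $d=1$. For $s>1$ and a design density with no smoothness, Dobriban et al. (2026) corrected close pairs by a fit on a coarser scale. Aronow and Lopatto (2026) established the minimax exponent $2(s+1)/(d+4)$ in that case, allowing the error law to depend on the covariate. Related results for treatment effects are due to Gao and Han (2020) and Hou and Li (2026).

These results on the variance correspond to a VCPFLM with $p=1$ coefficient. We determine the minimax exponent for every $p$, when $s\le1$ and the scalar covariates have a density bounded above and below; the full assumptions are in Sect. 3. Matched pairs are optimal only for $p+1\le3d/s$. Beyond that point the exponent is attained by triples, then by quadruples, and so on, with a change of regime whenever $2(p+1)s/d$ crosses a number $k(k+1)$. Our method also gives the lower exponent of Aronow and Lopatto for $p=1$ and $1<s<d/4$ with independent Gaussian errors.

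The estimator combines observations whose indices are close and whose covariate vectors are nearly dependent. Its two-scale correction follows the idea of Dobriban et al. (2026). The new ingredient is a kernel that changes sign. Such kernels ordinarily need a smooth design density. With three or more points, the classical smoothing property of the Radon transform (Natterer 1986) supplies the regularity instead.

For the lower bound we take from Aronow and Lopatto (2026) the idea of hiding a change of variance through density-weighted moments and local interpolation. We add a sharp product representation of interpolants near dependent configurations, and a pair of compound Poisson priors that accommodates Gaussian errors.

Section 2 defines the estimators, Sect. 3 states the theorems, and Sect. 4 evaluates the exponents in an example. The proofs are in the Appendix.

## 2 Model and estimation

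We observe $n$ independent copies of $(X,U,Z,Y)$, where
$$Y=\int_0^1X(t)a_0(t)\,dt+a_1(U)Z_1+\cdots+a_p(U)Z_p+\varepsilon. \tag{1}$$
Here $X$ is a random element of $L_2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$, and $U\in[0,1]^d$. The first coefficient is an intercept: $Z=(1,V^T)^T$ with $V\in[0,1]^m$ and $m=p-1$. Write $W=(U,V)$, $\mathbf W=(W_1,\dots,W_n)$ and $a=(a_1,\dots,a_p)^T$. The smoothness $s$ and the bound $L$ of Sect. 3 are treated as known.

Fix an integer $k\ge2$ and $\rho\in(0,1]$. Divide $[0,1]^d$ into cubes of side $H$, where $1/H=\lfloor\{n/(2k+2p)\}^{1/d}\rfloor$. In each cube, split the observations in the order of their labels into groups of size $k+p$, and discard the remainder. The number of groups is $n_G\ge n/(2k+2p)$.

Number the members of a group $1,\dots,k+p$. The group is *tight* if $|U_j-U_1|\le\rho^{1/s}H$ for all $j\le k$. A *contrast* is a vector $\omega\in\mathbb R^{k+p}$ with $\sum_i\omega_iZ_i=0$. Every contrast satisfies
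$$\sum_i\omega_i\,a(U_i)^TZ_i=\sum_i\omega_i\{a(U_i)-a(U_1)\}^TZ_i. \tag{2}$$
For $b\in L_2[0,1]$, put $R(\omega,b)=\sum_i\omega_i(Y_i-\langle X_i,b\rangle)$.

**Pairs.** Let $k=2$. Accept a group if it is tight and has a contrast with $\omega_1=1$, $\omega_2=-1$ and $|\omega_i|\le\rho$ for $i\ge3$. Use the shortest such contrast. If $n_A$ groups are accepted, define
$$\hat\sigma_2^2=\min_{\|b\|_2\le L}\ \frac1{n_A}\sum_{\text{accepted}}\frac{R(\omega,b)^2}{|\omega|^2}. \tag{3}$$

**Larger clusters.** Let $3\le k\le p$, $\zeta=\rho^{2/k}$ and $\lambda=\rho^{(k-1)d/s}$. In each group let $P$ be the matrix with columns $Z_{k+1},\dots,Z_{k+p}$. Let $I$ be the indicator that the group is tight and $|\det P|\ge1/2$. For $x_3,\dots,x_k\in(1,2)$ set
$$x_1=1,\qquad x_2=-1-\sum_{j=3}^kx_j,\qquad v=\sum_{j=1}^kx_jV_j. \tag{4}$$
When $I=1$, use the contrast $\omega$ whose first $k$ entries are $x_1,\dots,x_k$ and whose last $p$ entries are $-P^{-1}(0,v^T)^T$.

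Let $g$ be a smooth probability density with compact support in $(1,2)^{k-2}$, and write $dx=dx_3\cdots dx_k$. Let $\psi$ be a real even function on $\mathbb R^m$ whose Fourier transform $\hat\psi$ is smooth, compactly supported and equal to one near the origin. Put $\psi_\zeta=\zeta^{-m}\psi(\cdot/\zeta)$ and
$$\hat Q(b)=\frac1{n_G\lambda}\sum_{\text{groups}}I\int g(x)\psi_\zeta(v)R(\omega,b)^2dx,\qquad 
\hat S=\frac1{n_G\lambda}\sum_{\text{groups}}I\int g(x)\psi_\zeta(v)|\omega|^2dx.$$
The estimator is
$$\hat\sigma_k^2=\min_{\|b\|_2\le L}\hat Q(b)\big/\hat S. \tag{5}$$
Both estimators are truncated to $[0,L]$ and are set to zero when the denominator is not positive.

## 3 Asymptotic properties

Throughout, $d,p,s$, $L>0$ and $\kappa>1$ are fixed. The letters $c$ and $C$ denote positive constants that depend neither on $n$ nor on the unknown law. For $s\le1$, let $\|f\|_{C^s}=\sup|f|+\sup|f(u)-f(u')|/|u-u'|^s$. For $s>1$ we use the usual Hölder norm. Our assumptions are as follows.

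**(A1)** $0<s\le1$, $\|a_0\|_2\le L$, and $\|a_j\|_{C^s}\le L$ for $j=1,\dots,p$.

**(A2)** The error $\varepsilon$ is independent of $(X,W)$, with mean zero, variance $\sigma^2$ and $E\varepsilon^4\le L^2$. Also $E(\|X\|_2^4\mid W)\le L^2$.

**(A3)** $W$ has a density on $[0,1]^{d+m}$ with values in $[1/\kappa,\kappa]$.

**(A4)** For every $b\in L_2[0,1]$, almost surely,
$$\kappa^{-1}E\langle X,b\rangle^2\le\operatorname{Var}(\langle X,b\rangle\mid W),\qquad E(\langle X,b\rangle^2\mid W)\le\kappa E\langle X,b\rangle^2.$$

**Remark 1** Neither the slope $a_0$ nor the design density has to be continuous. Assumption (A4) says that $W$ does not predict any linear functional of $X$ too well. It holds when $X$ is centred and independent of $W$, and it places no condition on the eigenvalues of the covariance operator. Peng et al. (2016) instead bound that operator below uniformly on spline spaces of growing dimension. We avoid this condition because it would force an infinite trace. Unlike their assumptions, ours include an intercept.

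For $s<d/4$ and $2\le k\le p+1$, define
$$D_k=\frac{(k-1)d}{s}+\frac{2(p+1-k)}{k},\qquad \rho_k=n^{-(1-4s/d)/(4+D_k)},\qquad \gamma_k=\frac{2s}d+\frac{2(1-4s/d)}{4+D_k}.$$
These satisfy
$$\rho_k^4n^{-4s/d}=(n\rho_k^{D_k})^{-1}=n^{-2\gamma_k}. \tag{6}$$
Let $D=\min_kD_k$ and $\gamma=\max_k\gamma_k$. Since $D_{k+1}-D_k=d/s-2(p+1)/\{k(k+1)\}$, both are attained at
$$k_*=\min\{k\ge2:\ k(k+1)\ge2(p+1)s/d\}.$$
If $k_*\ge3$, then $k_*(k_*-1)<(p+1)/2$, so $k_*\le p$. We compute $\hat\sigma_k^2$ with $\rho=\rho_k$. For $s\ge d/4$ we set $\rho_2=1$ and $\gamma_2=1/2$.

**Theorem 1** *Let $s<d/4$. Uniformly over the laws satisfying* (A1)–(A4),
$$E(\hat\sigma_{k_*}^2-\sigma^2)^2\le Cn^{-2\gamma}.$$

**Theorem 2** *Let $s<d/4$. For every $\eta>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\sigma^2}\ \sup\ \Pr\big(|\hat\sigma^2-\sigma^2|\ge n^{-\gamma-\eta}\big)\ge\tfrac12.$$
*The infimum is over all estimators. The supremum is over the laws satisfying* (A1)–(A4) *with $X=0$ and Gaussian errors.*

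The next theorem identifies what can be guaranteed conditionally on the design.

**Theorem 3** (a) *Assume only* (A1) *and* (A2). *For every law of $W$ there is an event determined by $\mathbf W$, of probability at least $1-Cn^{-2\gamma_2}$, on which*
$$E\{(\hat\sigma_2^2-\sigma^2)^2\mid\mathbf W\}\le Cn^{-2\gamma_2}$$
*for all values of the remaining parameters. In particular, $E(\hat\sigma_2^2-\sigma^2)^2\le Cn^{-2\gamma_2}$.*

(b) *Let $s<d/4$, $\eta>0$ and $X=0$, and fix a law of $W$ satisfying* (A3). *With probability tending to one, $\mathbf W$ is such that every estimator has*
$$\sup\ \Pr\big(|\hat\sigma^2-\sigma^2|\ge n^{-\gamma_2-\eta}\mid\mathbf W\big)\ge\tfrac13,$$
*where the supremum is over coefficients and Gaussian errors satisfying* (A1) *and* (A2).

**Theorem 4** *Let $p=1$, $X=0$ and $1<s<d/4$. The bound of Theorem 2 holds with $\gamma=2(s+1)/(d+4)$, the supremum being over the laws with $\|a_1\|_{C^s}\le L$ and Gaussian errors that satisfy* (A2) *and* (A3).

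**Remark 2** Theorems 1 and 2 show that the minimax root mean squared error under (A1)–(A4) is $n^{-\gamma+o(1)}$ for $s<d/4$. At $p=1$ we recover $\gamma=4s/(4s+d)$. For $d/4\le s\le1$, Theorem 3(a) gives $n^{-1/2}$, which is already the best rate in the family $N(0,\sigma^2)$. Smoother coefficients are Lipschitz, so every smoothness is covered when $d\le4$. This includes the scalar index of Peng et al. (2016).

If $s<d/4$ and $p+1\le3d/s$, then $\gamma=\gamma_2$ and the exponent is unchanged when (A3) and (A4) are dropped. This applies to every $p\le11$. If $p+1>3d/s$, then $\gamma>\gamma_2$. As $p$ increases, the gain over the grid exponent $2s/d$ is of order $p^{-1/2}$ for $\gamma$ and $p^{-1}$ for $\gamma_2$. Thus conditioning on the design costs a power of $n$. Robins and Ritov (1997) exhibited such a cost of conditioning when the sampling mechanism is known. Here the design density is unknown and may be discontinuous.

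**Remark 3** Three questions are left open. The bounds do not determine factors of order $n^{o(1)}$. We do not treat $s>1$ when $d\ge5$ and $p\ge2$. Finally, for $p+1>3d/s$ without (A3) and (A4), we only know that the unconditional exponent lies in $[\gamma_2,\gamma]$.

## 4 Numerical illustration

Table 1 evaluates the exponents for $s/d=1/5$. This corresponds to a scalar index with $s=1/5$, or to Lipschitz coefficients with $d=5$. The grid exponent is $0.4$. The entries come from the formulas of Sect. 3 and are not simulation results. The gaps between $\gamma$ and $\gamma_2$ are numerically small, and we make no claim about moderate samples.

**Table 1** Cluster sizes and exponents for $s/d=1/5$

| $p$ | 1 | 2 | 14 | 20 | 39 | 59 |
|---|---|---|---|---|---|---|
| $k_*$ | 2 | 2 | 2 | 3 | 4 | 5 |
| $D$ | 5 | 6 | 18 | 22 | 33 | 42 |
| $\gamma$ | 0.4444 | 0.4400 | 0.4182 | 0.4154 | 0.4108 | 0.4087 |
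| $\gamma_2$ | 0.4444 | 0.4400 | 0.4182 | 0.4143 | 0.4085 | 0.4060 |

## Appendix: Proofs of Theorems

We write $\hat f(\xi)=\int f(v)e^{-i\xi^Tv}dv$ and use $\|\nu\|$ for the total variation of a signed measure. Lemma 1 gives the cancellation behind Theorem 1. Lemma 2 gives the interpolation behind Theorem 2.

**Lemma 1** *Let $k\ge3$, $m\ge1$, $g\in C_c^\infty((1,2)^{k-2})$ and $\hat\Psi\in C_c^\infty(\mathbb R^m)$. Let $f_1,\dots,f_k$ be measurable, bounded by one and zero outside $[0,1]^m$. With $x$ as in* (4) *and $0<\zeta\le1$, put*
$$\mathcal B=\int g(x)\int\Psi_\zeta\Big(\sum_jx_jv_j\Big)\prod_jf_j(v_j)\,dv_1\cdots dv_k\,dx.$$

(a) *If $\hat\Psi$ vanishes near the origin, then $|\mathcal B|\le C\zeta^{k-2}$.*

(b) *If $\hat\Psi(0)=0$, then $|\mathcal B|\le C\zeta\log(2/\zeta)$.*

*Proof* Define
$$\mathcal I(\Xi,R)=\iint g(x)\,\Xi(\xi/R)\prod_j\hat f_j(x_j\xi)\,d\xi\,dx.$$
Fourier inversion gives $\mathcal B=(2\pi)^{-m}\mathcal I(\hat\Psi(-\cdot),1/\zeta)$. We claim that, for smooth $\Xi$ supported in a fixed annulus,
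$$|\mathcal I(\Xi,R)|\le C\|\Xi\|_{C^k}R^{2-k}. \tag{7}$$

Write $\xi=r_1\theta$ with $|\theta|=1$ and $r_1>0$. Put $r_j=x_jr_1$, so that $\sum_jr_j=0$, and let $r=(r_1,r_3,\dots,r_k)$. Then
$$\mathcal I(\Xi,R)=R^{m-k+1}\int_{|\theta|=1}\int\Phi_\theta(r/R)\prod_j\hat f_j(r_j\theta)\,dr\,d\theta,$$
where $\Phi_\theta(r)=1\{r_1>0\}\,r_1^{m-k+1}g(r_3/r_1,\dots,r_k/r_1)\,\Xi(r_1\theta)$. The functions $\Phi_\theta$ have a common compact support in $\mathbb R^{k-1}$, and $\|\hat\Phi_\theta\|_1\le C\|\Xi\|_{C^k}$.

Choose $\upsilon\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\upsilon(r_j)=1$ for all $j\le k$ on that support. Define $F_{j\theta}$ on $\mathbb R$ by $\hat F_{j\theta}(t)=\upsilon(t/R)\hat f_j(t\theta)$. This is the Radon transform of $f_j$ in direction $\theta$, convolved with a kernel of bounded $L_1$ norm. Hence $\|F_{j\theta}\|_\infty\le C$. Plancherel's theorem and polar coordinates give
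$$\int\|F_{j\theta}\|_2^2\,d\theta\le CR^{1-m}\|f_j\|_2^2\le CR^{1-m}.$$

Replace $\hat f_j(r_j\theta)$ by $\hat F_{j\theta}(r_j)$ and expand $\Phi_\theta$ by Fourier inversion. For $y=(y_1,y_3,\dots,y_k)$ and $y_2=0$,
$$\Big|\int e^{iy^Tr/R}\prod_j\hat F_{j\theta}(r_j)\,dr\Big|=(2\pi)^{k-1}\Big|\int\prod_jF_{j\theta}(t+y_j/R)\,dt\Big|\le C\|F_{1\theta}\|_2\|F_{2\theta}\|_2.$$
The Cauchy–Schwarz inequality in $\theta$ now gives (7), and hence (a).

For (b), take $\vartheta\in C_c^\infty(\mathbb R^m)$ equal to one near zero, and insert
$$1=\vartheta(\xi)+\sum_{R=1,2,4,\dots}\{\vartheta(\xi/2R)-\vartheta(\xi/R)\}.$$
The first term contributes $O(\zeta)$. The others vanish unless $R\le C/\zeta$, and each has the form $\mathcal I(\Xi,R)$ with $\|\Xi\|_{C^k}\le C\zeta R$. Summing (7) proves (b). □

Let $\mathcal V=[-1,1]^d\times[0,1]^m$, with points $w=(u,v)$. Let $\mathcal F$ be the space of functions $f(w)=a(u)^T(1,v^T)^T$, normed by $\|f\|_{\mathcal F}=\max_j\|a_j\|_{C^s}$.

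**Lemma 2** *Let $s\le1$ and $s<d/4$, let $K\ge0$ be fixed, and let $\ell=\log_2(1/\rho)\ge1$. There are a function $\chi_K:\mathcal V^{K+1}\to[0,1]$ and a signed measure $\nu_K$ on tuples $(q_0,\dots,q_K,f)$ of real functions on $\mathcal V$, with $|q_l|\le1$ and $\|f\|_{\mathcal F}\le1$, such that:*

(i) *for all $w_0,\dots,w_K$ and $0\le i,i'\le K$,*
$$\int\prod_{l=0}^Kq_l(w_l)\,f(w_i)f(w_{i'})\,d\nu_K=\chi_K(w_0,\dots,w_K)\,1\{i=i'=0\};$$

(ii) $\|\nu_K\|\le C\ell^{2K}\rho^{-2}$;

(iii) $\int_{\mathcal V^{K+1}}(1-\chi_K)\le C\ell^{2K}\rho^D$.

*Proof* **Step 1: a partition of unity.** Let $r_0=\sqrt{d+m}$. Let $\Theta$ be smooth and nonincreasing, equal to one on $[0,2r_0]$ and zero on $[4r_0,\infty)$. Put $N=\lfloor\ell/s\rfloor+1$ and
$$\Theta_\alpha(t)=\Theta(2^\alpha t)-\Theta(2^{\alpha+1}t)\quad(0\le\alpha<N),\qquad\Theta_N(t)=\Theta(2^Nt).$$
These functions are nonnegative and sum to one on $[0,2r_0]$. Each $\Theta_\alpha$ vanishes for $t\ge4r_02^{-\alpha}$. If $\alpha<N$, it also vanishes for $t\le r_02^{-\alpha}$.

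A *profile* is a pair $\alpha,\beta\in\{0,\dots,N\}^K$. Given $\alpha$, renumber $w_1,\dots,w_K$ so that $\alpha_1\ge\cdots\ge\alpha_K$, breaking ties by label, and set $\alpha_{K+1}=0$. Let $t_l$ be the distance from $v_l$ to the affine hull of $v_0,\dots,v_{l-1}$. The profile has weight
$$\prod_{i=1}^K\Theta_{\alpha_i}(|u_i-u_0|)\prod_{l=1}^K\Theta_{\beta_l}(t_l).$$
The weights sum to one.

Put $\Sigma_j=\frac12\sum_{l\le j}(l+1)\beta_l$, with $\Sigma_0=0$. Call $j\in\{0,\dots,K\}$ *admissible* if
$$\Sigma_j+s\alpha_{j+1}\le\ell. \tag{8}$$
This implies $\beta_1,\dots,\beta_j<N$ and $\alpha_{j+1}<N$. Let $\chi_K$ be the total weight of the profiles that have an admissible index.

**Step 2: proof of (iii).** Consider a profile with no admissible index and with a weight that is not identically zero. Then $\Sigma_K>\ell$. Let $r$ be the first index with $\Sigma_r>\ell$. We have $r\le p$, since otherwise $t_1,\dots,t_p$ would all be positive in $\mathbb R^{p-1}$.

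The numbers $\lambda_l=\min(\Sigma_l,\ell)-\Sigma_{l-1}$, $l\le r$, are nonnegative and sum to $\ell$. Moreover $\beta_l\ge2\lambda_l/(l+1)$. The failure of (8) gives $s\alpha_{j+1}>\sum_{l>j}\lambda_l$ for $j<r$. Therefore
$$\sum_{l\le r}\{d\alpha_l+(p-l)\beta_l\}\ge\sum_{l\le r}\lambda_l\Big\{\frac{ld}s+\frac{2(p-l)}{l+1}\Big\}=\sum_{l\le r}\lambda_lD_{l+1}\ge D\ell. \tag{9}$$

Where the weight is positive, $u_l$ is within $C2^{-\alpha_l}$ of $u_0$. Also $v_l$ is within $C2^{-\beta_l}$ of an affine subspace of codimension at least $p-l$, determined by the earlier points. By (9) and Fubini's theorem, this set has volume at most $C2^{-D\ell}=C\rho^D$. There are at most $C\ell^{2K}$ profiles, which proves (iii).

**Step 3: interpolation.** Classify the remaining profiles by their smallest admissible index $j$. Whether this index equals $j$ depends only on $\alpha$ and $\beta_1,\dots,\beta_j$. Summing over the other $\beta_l$ writes $\chi_K$ as a sum of at most $C\ell^{2K}$ terms
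$$\chi^\circ=\prod_{i=1}^K\Theta_{\alpha_i}(|u_i-u_0|)\prod_{l=1}^j\Theta_0(2^{\beta_l}t_l).$$
Where $\chi^\circ>0$, the matrix $A=(v_1-v_0,\dots,v_j-v_0)$ has rank $j$. Let $A^+=(A^TA)^{-1}A^T$ and
$$e(w)=\Theta(2^{\alpha_{j+1}+2}|u-u_0|)\,\{1-\mathbf 1^TA^+(v-v_0)\}, \tag{10}$$
where the second factor is one if $j=0$. Then $e(w_0)=1$. The second factor vanishes at $w_1,\dots,w_j$ and the first at $w_{j+1},\dots,w_K$.

To obtain (i) and (ii), it remains to write $\chi^\circ e(w)e(w')$ as $\int\prod_lq_l(w_l)f(w)f(w')\,d\nu$ with $\|\nu\|\le C\rho^{-2}$.

**Step 4: separation of variables.** By Fourier inversion, a fixed smooth compactly supported function of any linear image of $(w_0,\dots,w_K)$ is a mixture of products of unimodular functions of the individual $w_l$. The mixing measure has bounded mass, whatever the linear map. This handles the factors $\Theta_{\alpha_i}(|u_i-u_0|)$ at constant cost.

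The same expansion applies to the first factor of (10). Since $\|e^{i2^\alpha\xi^Tu}\|_{C^s}\le C2^{s\alpha}(1+|\xi|)$, its two copies together cost $C2^{2s\alpha_{j+1}}$.

For the factors that involve $v$, let $j\ge1$. Given an $m\times j$ matrix $B$ with columns $B_l$, let $\Pi_l$ be the projection onto the span of $B_1,\dots,B_{l-1}$, and put $t_l(B)=|B_l-\Pi_lB_l|$. Choose $h_l\in C_c^\infty(\mathbb R)$ with $\int_{\mathbb R^{l-1}}h_l(|y|^2)dy=1$, and define
$$\Omega(B)=\prod_{l=1}^j\Theta_0(t_l(B))\prod_{l=2}^j\big\{h_l(|\Pi_lB_l|^2)\,t_1(B)\cdots t_{l-1}(B)\big\}.$$
This fixed function is smooth and is supported on a compact set of matrices of rank $j$.

Let $T$ be upper triangular with diagonal entries $2^{-\beta_l}$, and let $dT$ be Lebesgue measure on its entries above the diagonal. For $B=AT^{-1}$ we have
$$t_l(B)=2^{\beta_l}t_l,\qquad B_l=2^{\beta_l}\Big(A_l-\sum_{i<l}T_{il}B_i\Big).$$
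The map from $(T_{il})_{i<l}$ to $\Pi_lB_l$ has Jacobian $2^{(l-1)\beta_l}t_1(B)\cdots t_{l-1}(B)$. Integrating the columns of $T$ from last to first gives
$$\prod_{l\le j}\Theta_0(2^{\beta_l}t_l)=2^{\sum_{l\le j}(l-1)\beta_l}\int\Omega(AT^{-1})\,dT. \tag{11}$$

Where the integrand is nonzero, $T=B^+A$ is bounded. We may therefore restrict $T$ to a fixed bounded box. On that box, Cramer's rule gives $\|T^{-1}\|\le C2^{\sum_{l\le j}\beta_l}$.

Now substitute $A^+=T^{-1}B^+$ in both copies of (10). The entries of $\Omega(B)$, $\Omega(B)B^+$ and $\Omega(B)B^+\otimes B^+$ are fixed smooth compactly supported functions. For fixed $T$, the matrix $B$ is linear in $v_0,\dots,v_j$. The coordinates of $v_0$ in (10) are bounded functions of $w_0$. Hence the factors involving $v$ cost at most
$$C\,2^{\sum_{l\le j}(l-1)\beta_l}\,2^{2\sum_{l\le j}\beta_l}=C2^{2\Sigma_j}.$$

By (8), the total cost is at most $C\rho^{-2}$. This gives a representation by complex products $\prod_lq_l(w_l)f(w)f'(w')$. The function represented is real and symmetric in $(w,w')$. Taking real parts, symmetrizing and polarizing puts it in the required form at a constant further cost. □

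We also use the following bound. In the Hilbert space $\mathbb R\oplus L_2$, the square $R(\omega,b)^2$ is the Hilbert–Schmidt inner product of $\{\sum_i\omega_i(Y_i,X_i)\}^{\otimes2}$ and $(1,-b)^{\otimes2}$. Suppose that $\hat Q(b)$ is a sum over independent groups. Suppose also that the term of a group integrates $R(\omega,b)^2$ over bounded contrasts against a signed measure, of total variation $M_{\rm gr}$, determined by the $W_i$ of that group. Variances of independent Hilbert space valued variables add, so (A1) and (A2) give
$$E\sup_{\|b\|_2\le L}|\hat Q(b)-E\hat Q(b)|^2\le C\sum_{\text{groups}}EM_{\rm gr}^2. \tag{12}$$
We apply this conditionally, either on the cubes containing the $U_i$ or on $\mathbf W$.

**Proof of Theorem 1** The case $k_*=2$ follows from Theorem 3(a), proved below. Let $k=k_*\ge3$, so that $k\le p$ and $\zeta\to0$.

Condition throughout on the cube containing each $U_i$. The groups are then independent, and (A3) gives $c\lambda\le EI\le C\lambda$. Here we use that $|\det P|=1$ when the last $p$ vectors $V_i$ are the origin and the coordinate vectors. Put $Q(b)=E\hat Q(b)$, $S=E\hat S$ and $\delta=\rho H^s=\zeta^{k/2}H^s$.

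*Bias.* Fix a group, and condition further on all its $U_i$ and its last $p$ vectors $V_i$, with $I=1$. Then $V_1,\dots,V_k$ are independent with densities in $[\kappa^{-2},\kappa^2]$. Write
$$[F]_\psi=\int g(x)E\{\psi_\zeta(v)F\}\,dx.$$
For each $x$, the density of $v$ is bounded above. It is also bounded below on a fixed ball about zero, as one sees by placing $V_2,\dots,V_k$ near the centre of the cube.

Let $\psi^+$ be a probability density with Fourier transform in $C_c^\infty$. Then $c\le[1]_{\psi^+}\le C$ for large $n$. Suppose that $F$ is a fixed polynomial in $x$ times a product of functions of the individual $V_j$, each bounded by one. Apply Lemma 1 with $\Psi$ equal to $\psi-\psi^+$, and to $\psi$ multiplied by one or two coordinates. This gives, uniformly,
$$[F]_\psi=[F]_{\psi^+}+o(1),\qquad|[Fv]_\psi|\le C\zeta^{k-1},\qquad\|[vv^T]_\psi\|\le C\zeta^k. \tag{13}$$
The last $p$ entries of $\omega$ are linear in $v$ with bounded coefficients. Hence $c\le[|\omega|^2]_\psi\le C$, and so $c\le S\le C$.

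Fix $b$ and let $\tau^2=E\langle X,a_0-b\rangle^2$ under the unconditional law. By (2), tightness and (A4),
$$E\{R(\omega,b)\mid\mathbf W\}=F+B^Tv,\qquad F=\sum_{j\le k}x_jf_j(V_j),$$
where $|f_j|\le C(\delta+\tau)$ and $|B|\le C(H^s+\tau)$. The vector $B$ depends on neither $x$ nor $V_1,\dots,V_k$. Thus
$$E\{R(\omega,b)^2\mid\mathbf W\}-\sigma^2|\omega|^2=(F+B^Tv)^2+\sum_i\omega_i^2\tau_i^2,$$
where $\tau_i^2=\operatorname{Var}(\langle X_i,a_0-b\rangle\mid W_i)\in[\tau^2/\kappa,\kappa\tau^2]$. Using (13) and $H^s\zeta^{k-1}=o(\delta)$, we obtain
$$-o(1)(\delta+\tau)^2\le[F^2]_\psi\le C(\delta+\tau)^2,\qquad|[FB^Tv]_\psi|\le o(1)(\delta+\tau)^2,$$
$$|[(B^Tv)^2]_\psi|\le C\delta^2+o(1)\tau^2,\qquad\Big[\sum_i\omega_i^2\tau_i^2\Big]_\psi\ge\{c-o(1)\}\tau^2.$$
For large $n$ it follows that $Q(b)-\sigma^2S\ge-C\delta^2$ for every $b$. At $b=a_0$ we have $\tau=0$, and so $Q(a_0)-\sigma^2S\le C\delta^2$. Hence
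$$\Big|\inf_{\|b\|_2\le L}Q(b)-\sigma^2S\Big|\le C\delta^2. \tag{14}$$

*Variance.* Let $v$ and $v'$ correspond to $x$ and $x'$. The difference $v-v'=\sum_{j\ge3}(x_j-x_j')(V_j-V_2)$ does not involve $V_1$. Integrate first over $V_1$, and then over the $V_j$ with the largest $|x_j-x_j'|$, $j\ge3$. This gives
$$E|\psi_\zeta(v)\psi_\zeta(v')|\le C\,E(|\psi|*|\psi|)_\zeta(v-v')\le C\min(\zeta^{-m},|x-x'|^{-m}).$$
Since $k-2<m$, the integral over $x$ and $x'$ is at most $C\zeta^{k-2-m}=C\zeta^{-(p+1-k)}$. By (12), and the same calculation for $\hat S$,
$$E\sup_b|\hat Q(b)-Q(b)|^2+E(\hat S-S)^2\le\frac{C}{n\lambda\zeta^{p+1-k}}=\frac C{n\rho^{D_k}}. \tag{15}$$

By (6), both $\delta^4$ and the right side of (15) are $O(n^{-2\gamma})$. Chebyshev's inequality gives $\Pr(\hat S<S/2)\le Cn^{-2\gamma}$, and the truncated estimator is bounded. On the complementary event, (14) and (15) give the result. □

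**Proof of Theorem 2** Fix $\eta\in(0,1)$ and put
$$\rho=n^{-(1-4s/d)/(4+D)},\qquad h=n^{-(1+\eta)/d},\qquad\Delta=n^{-\eta}\rho^2h^{2s}.$$
Let $\sigma_-^2=L/2$ and $\sigma_+^2=L/2-\Delta$. We construct two priors, with error laws $N(0,\sigma_\pm^2)$, whose mixture distributions have total variation distance $o(1)$. Since $\Delta/2\ge n^{-\gamma-2\eta}$ for large $n$ and $\eta$ is arbitrary, the usual testing argument then proves the theorem.

Fix integers $M>1/\eta$, $M_1>2(1+\eta)/\eta$ and $M_2>d/s$.

**Step 1: windows.** Take $\phi\in C_c^\infty((-1,1)^d)$ with $\phi\ge0$ and $\sum_{J\in\mathbb Z^d}\phi(\cdot-J)^2=1$. Put $\phi_J(u)=\phi(u/h-J)$. The window $J$ is $\{w:u/h-J\in[-1,1]^d\}$, which we identify with $\mathcal V$ by rescaling. Only $O(h^{-d})$ windows meet the design space.

Call a design *sparse* if every window contains at most $M$ points. Under (A3), sparsity fails with probability at most $Ch^{-d}(nh^d)^{M+1}=o(1)$.

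For a point $w_i$ in a window $J$ containing $K+1\le M$ points, let $\chi_{J,i}$ be the average of $\chi_K(w_i,\cdot)$ over the orderings of the other $K$ points. Set $\b\chi_i=\sum_J\phi_J(u_i)^2\chi_{J,i}\in[0,1]$. Sum over ordered tuples of distinct observations and apply Lemma 2(iii). Under any density satisfying (A3), this gives
$$E\Big\{1_{\rm sparse}\sum_J\sum_{w_i\in J}(1-\chi_{J,i})\Big\}\le Ch^{-d}\sum_{K<M}(nh^d)^{K+1}\ell^{2K}\rho^D\le Cn\rho^D(\log n)^{2M}. \tag{16}$$
The double sum on the left dominates $\sum_i(1-\bar\chi_i)$.

**Step 2: a signed measure of local perturbations.** Let $\iota\in(0,1)$ be a small constant, to be chosen in Step 3. For $K<M$ and a tuple $(q_0,\dots,q_K,f)$ from Lemma 2, define on the window $J$
$$q=y_*+\sum_{l=0}^Ky_lq_l,\qquad F=r\iota h^s\phi_Jf.$$
Outside the window set $q=1$ and $F=0$.

For a sparse design write $\mathsf q=\prod_{i=1}^nq(w_i)$ and $\mathbf F=(F(w_i))_{i\le n}$. Then $\mathsf q$ is a polynomial of degree at most $M$ in $(y_*,y_0,\dots,y_K)$. The coefficient of the monomial $y_0\cdots y_K$ is zero unless the window contains exactly $K+1$ points. In that case it is the sum of $\prod_lq_l(w_{i_l})$ over all their orderings.

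Evaluations at points of a nonempty open set span the dual of a finite-dimensional polynomial space. Hence this coefficient, divided by $K!$, is the integral of $\mathsf q$ against a fixed finitely supported signed measure $\mathfrak a_K$ on $\{|y_*-1|+\sum_l|y_l|<\iota\}$. Likewise, there is a finitely supported signed measure $\mathfrak b$ on $[-1,1]$ with $\int r^j\,d\mathfrak b=1\{j=2\}$ for $0\le j\le M_2$.

On the disjoint union of the parameter spaces, define
$$\mu_J=\frac{\Delta}{\iota^2h^{2s}}\sum_{K<M}\nu_K\otimes\mathfrak a_K\otimes\mathfrak b,\qquad\mu=\sum_J\mu_J.$$
By Lemma 2(ii), $\|\mu_J\|\le n^{-\eta/2}$ for large $n$. By Lemma 2(i), for every sparse design,
$$\int\mathsf q\,\mathbf F^{\otimes j}\,d\mu=\begin{cases}\Delta\operatorname{diag}(\bar\chi_i),&j=2,\\0,&0\le j\le M_2,\ j\ne2.\end{cases} \tag{17}$$

**Step 3: the priors.** Write $\mu=\mu^+-\mu^-$ for the Jordan decomposition. Let $\mathcal N$ be a Poisson process with intensity $\mu^\pm$. Define $q_{\mathcal N}=\prod q$ and $f_{\mathcal N}=\sum F$, the product and sum being over its atoms.

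Let $\mathcal G$ be the event that at most $M_1$ atoms carry any one label $J$. Each point lies in at most $3^d$ windows, and every atom has $|q-1|\le\iota$ and $\|F\|_{\mathcal F}\le C\iota$. We can therefore choose $\iota$, independently of $n$, so that on $\mathcal G$ the density $q_{\mathcal N}/\int q_{\mathcal N}$ satisfies (A3) and $\|f_{\mathcal N}\|_{\mathcal F}\le L$.

As the prior, take the law of $\mathcal N$ reweighted by $1_{\mathcal G}(\int q_{\mathcal N})^n$ and normalized. Given $\mathcal N$, use the design density $q_{\mathcal N}/\int q_{\mathcal N}$ and the regression function $f_{\mathcal N}$. The reweighting cancels the normalizer in the likelihood.

Multiplying a Poisson law by the product of $\mathsf q$ over its atoms gives the factor $\exp\int(\mathsf q-1)\,d\mu^\pm$ times the Poisson law $P^\pm_{\mathbf w}$ of intensity $\mathsf q\mu^\pm$. Therefore the marginal density of the design is proportional to
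$$\exp\Big\{\int(\mathsf q-1)\,d\mu^\pm\Big\}\,P^\pm_{\mathbf w}(\mathcal G). \tag{18}$$
Given the design, $\mathcal N$ has law $P^\pm_{\mathbf w}(\cdot\mid\mathcal G)$.

The first factor of (18) is the same for both signs, because $\int d\mathfrak b=0$. On sparse designs $\mathsf q\le2^M$, so uniformly
$$P^\pm_{\mathbf w}(\mathcal G^c)\le Ch^{-d}(2^Mn^{-\eta/2})^{M_1}=o(1).$$
Both design marginals are mixtures of product laws satisfying (A3), and so give sparse designs probability $1-o(1)$. It follows that their total variation distance is $o(1)$.

**Step 4: the responses.** Fix a sparse design. For $0\le t\le1$, let $\mathcal C_t$ be the compound Poisson law of $\sum\mathbf F$ under the intensity $\mathsf q\{t\mu^++(1-t)\mu^-\}$. Up to a uniform $o(1)$ in total variation, the two conditional laws of $(Y_i)$ are
$$\mathcal C_0*N(0,\sigma_-^2I_n)\qquad\text{and}\qquad\mathcal C_1*N(0,\sigma_+^2I_n).$$

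Let $\varphi_t$ be the centred Gaussian density with covariance $\operatorname{diag}(\sigma_-^2-t\Delta\bar\chi_i)$. Differentiating in $L_1(\mathbb R^n)$ gives
$$\frac d{dt}(\mathcal C_t*\varphi_t)=\mathcal C_t*\Big[\int\mathsf q\{\varphi_t(\cdot-\mathbf F)-\varphi_t\}\,d\mu-\frac\Delta2\sum_i\bar\chi_i\partial_i^2\varphi_t\Big].$$
Expand the translate to order $M_2$. By (17), the Taylor polynomial exactly cancels the last sum.

The remainder has $L_1$ norm at most $C|\mathbf F|^{M_2+1}$. The constant does not depend on $n$, because after standardization the translation acts on one Gaussian coordinate. Since $|\mathbf F|\le C\sqrt M\,h^s$,
$$\|\mathcal C_1*\varphi_1-\mathcal C_0*\varphi_0\|_1\le Ch^{-d}h^{s(M_2+1)}=o(1).$$

It remains to replace $\varphi_1$ by $N(0,\sigma_+^2I_n)$. Their $i$th variances differ by $\Delta(1-\bar\chi_i)$. By Pinsker's inequality, their squared total variation distance is at most $C\Delta^2\sum_i(1-\bar\chi_i)$. Convolution cannot increase it. By (16) and (6), its expectation over sparse designs is at most
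$$C\Delta^2n\rho^D(\log n)^{2M}\le Cn^{-2\eta}(\log n)^{2M}=o(1).$$
Together with Step 3, this completes the proof. □

**Proof of Theorem 3** (a) Condition on the cubes containing the $U_i$, so that the members of a group are independent and identically distributed. Call a vector *covered* if it equals $\sum_{i=3}^{p+2}y_iZ_i$ with all $|y_i|\le1$.

Any $p+1$ vectors in $\mathbb R^p$ satisfy a nontrivial linear relation. The one with the largest absolute coefficient is a combination of the others with coefficients in $[-1,1]$. By exchangeability, the first member's vector is covered with probability at least $1/(p+1)$.

Given the last $p$ members, attach to each covered vector its shortest such coefficient vector $y$. The intercept forces $\sum_iy_i=1$. Divide the possible values of $y$ into at most $C\rho^{-(p-1)}$ sets of diameter at most $\rho$. Divide the cube into at most $C\rho^{-d/s}$ sets of diameter at most $\rho^{1/s}H$.

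If the first two members are covered and fall in the same pair of sets, the group is accepted. By the Cauchy–Schwarz and Jensen inequalities, this has probability at least $c\rho^{D_2}$, where $D_2=d/s+p-1$. Since $n\rho^{D_2}=n^{2\gamma_2}$, Chebyshev's inequality gives $n_A\ge cn^{2\gamma_2}$ outside an event of probability at most $Cn^{-2\gamma_2}$.

Now condition on $\mathbf W$. The expectation of the criterion in (3) is at least $\sigma^2$ for every $b$. At $b=a_0$, identity (2) bounds it by $\sigma^2+C\rho^2H^{2s}$. By (12),
$$E\{(\hat\sigma_2^2-\sigma^2)^2\mid\mathbf W\}\le C\rho^4H^{4s}+C/n_A.$$
This is at most $Cn^{-2\gamma_2}$ on the event just found.

(b) Repeat Steps 1–3 of Lemma 2 with $\rho=\rho_2$ and with $\Sigma_j$ replaced by $\beta_1+\cdots+\beta_j$. Now $\beta_l\ge\lambda_l$, so the braces in the middle of (9) become $ld/s+p-l\ge D_2$. Thus (iii) and (16) hold with $D_2$ in place of $D$. Also $\|A^+\|\le C/(t_1\cdots t_j)$, so the interpolant (10) has $\|e\|_{\mathcal F}\le C/\rho$.

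Take $h$, $\Delta$ and the windows as in the proof of Theorem 2, with this value of $\rho$. On a sparse design, assign each observation $i$ to a window $J$ that maximizes $\phi_J(U_i)$. Call it *free* if $\chi_{J,i}>0$. For a free observation, rescale an interpolant $e$ and multiply it by $\phi_J/\phi_J(U_i)$. This gives a function $e_i$, supported in the window, with
$$e_i(W_{i'})=1\{i=i'\},\qquad\|e_i\|_{\mathcal F}\le C\rho^{-1}h^{-s}.$$

Let $f=\sqrt\Delta\sum_{\rm free}\xi_ie_i$ with independent standard Gaussian $\xi_i$. The supports have bounded overlap. Hence $\|f\|_{\mathcal F}\le Cn^{-\eta/2}\max_i|\xi_i|\le L$ with probability $1-o(1)$.

With this prior and error variance $\sigma_+^2$, the responses are independent centred Gaussians. Their variance is $\sigma_-^2$ at the free observations and $\sigma_+^2$ at the others. By (16), (6) and Pinsker's inequality, the total variation distance from $N(0,\sigma_-^2I_n)$ tends to zero in probability. The latter law corresponds to $f=0$ and variance $\sigma_-^2$. Restricting the prior to $\|f\|_{\mathcal F}\le L$ changes the distance by $o(1)$. The testing argument finishes the proof. □

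**Proof of Theorem 4** The proof of Theorem 2 uses $s\le1$ only through Lemma 2. With $D=d$ its exponent is
$$\frac{2s}d+\frac{2(1-4s/d)}{4+d}=\frac{2(s+1)}{d+4}.$$
It therefore suffices to prove (i)–(iii) of Lemma 2 for $m=0$, $s>1$ and $D=d$.

Take $N=\lfloor\ell\rfloor+1$ and the weights $\prod_i\Theta_{\alpha_i}(|u_i-u_0|)$. Let $\chi_K$ be their sum over $\sum_i\alpha_i\le\ell$. Each omitted weight is supported on a set of volume at most $C2^{-d\sum_i\alpha_i}\le C\rho^d$, which gives (iii).

In place of (10), use the polynomial
$$e(u)=\prod_{i=1}^K\frac{(u-u_i)^T(u_0-u_i)}{|u_0-u_i|^2}.$$
It equals one at $u_0$ and zero at the other points. For $\alpha<N$, each entry of $\Theta_\alpha(|y|)yy^T/|y|^4$ is $4^\alpha$ times a dilate of a fixed smooth compactly supported function. The remaining factors in $e(u)e(u')$ are polynomials of bounded degree with bounded coefficients. Fourier inversion, as in Step 4 of Lemma 2, therefore represents each retained term at cost $C4^{\sum_i\alpha_i}\le C\rho^{-2}$. This gives (i) and (ii). □
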